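\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\textbf{Steering Schelling's Segregation Model with a Color-Blind Scheduler}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Schelling's model with Markovian contagion, the schedule never reacts to what the agents do. We ask what happens if it reacts rarely, and only to whether swaps were accepted. On a torus of even side, at a fixed noise level, we hand a fraction $\delta$ of the rounds to a \emph{broker}, who may offer a bounded number of swaps. Her aim is to create a gap between the shares of red agents in two prescribed districts of equal size.

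Let $m$ be the mean color and $m^*$ the Onsager--Yang spontaneous magnetization. For every $\delta>0$ and every sufficiently coarse district map, a broker who knows the noise level but never sees a color achieves a steady-state gap of almost $(m^*-|m|)^+$. If the contagion is doubly stochastic and has a fixed rate of spontaneous activation, this value is optimal for large tori as $\delta\to0$, even among brokers who see everything. For these contagions stochastic stability misses the effect: under every color-blind broker, the stable states are still the maximally segregated ones.
\end{abstract}

\section{Introduction}

Schelling's model \cite{schelling} explains how a mild preference for similar neighbors can divide a city into large homogeneous areas. A standard way to make this rigorous is to let pairs of agents trade places by a noisy best-response rule, and then send the noise to zero. In several versions of the model the states that survive, called \emph{stochastically stable}, are the most segregated ones \cite{young,zhang}. Their shapes on the torus were described by Pollicott and Weiss \cite{pw}.

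One would like such conclusions to be independent of the order in which agents are activated. Istrate \cite{istrate} considered \emph{Markovian contagion}, in which the active pair performs a random walk on an influence network, and showed that stochastically stable states remain maximally segregated. He attributed this to the scheduler being nonadaptive. For a related model, Istrate, Marathe and Ravi \cite[Theorem 9(iii)]{imr} had given a fair adaptive scheduler that overturns the usual prediction. That scheduler is powerful: it controls the entire schedule, reads the agents' strategies, and keeps activating an agent until she complies.

In Markovian contagion, activity spreads in the same way whether or not anybody moves. Yet whether an offer was accepted is just what an intermediary learns, even one who is barred from recording colors. This suggests the question of the present paper: \emph{how far can a scheduler steer the city, if it intervenes very rarely and sees only acceptances and refusals?}

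We give an exact answer for two districts of equal size, at any fixed noise level. A color-blind scheduler that knows the noise level, and makes at most 46 offers per intervention, can make the red shares of the districts differ by almost $(m^*-|m|)^+$. It can do so however rarely it intervenes, provided the district map is coarse enough (Theorem~\ref{lower}). Here $m$ is the mean color and $m^*$ is the spontaneous magnetization of the Ising model. For doubly stochastic contagions with spontaneous activation, no sufficiently rare interventions of bounded length can do appreciably better on a large torus, even with full information (Theorem~\ref{upper}). The inequality $|m|<m^*$ describes the phase coexistence region of the Ising model. So, for these contagions, the city can be steered by arbitrarily rare interventions exactly in the range where it separates into phases.

The closest work outside the scheduling literature comes from statistical physics. Buonsante et al.\ \cite{bbcv} observed numerically that a walker whose motion depends on its spin flips drives the Ising model away from the Gibbs measure. Patterns produced in conserved dynamics by a slowly varying temperature are reported in \cite{convection}. Crawford and De Roeck \cite{cdr} proved stability of the uniqueness regime of Glauber dynamics under small nonequilibrium perturbations. Control of low-temperature Ising and Kawasaki dynamics by a decision maker who observes the configuration is studied in \cite{jbl,bj}. Our scheduler changes neither the noise nor the utilities, and cannot force a move.

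It is classical that a small external field outweighs surface tension in a large system. The main point of our construction is that a scheduler can produce such a field \emph{exactly}, from the answers alone, with an explicit steady state. We use unbiased estimation of polynomials in the bias of a coin, familiar from Bernoulli factories \cite{ko}. The converse combines a coupling with the entropy method of Holley \cite{holley} and of Guo, Papanicolaou and Varadhan \cite{gpv}.

\section{Preliminaries}

We need some standard facts on the Ising model. Fix a coupling $K>0$. For a finite $\Lambda\subset\mathbb{Z}^2$, a field $h$, and fixed spins outside $\Lambda$, the Ising measure gives $x\in\{\pm1\}^\Lambda$ probability proportional to
\[
\exp\Big(K\sum_{\{u,v\}}x_ux_v+h\sum_{v\in\Lambda}x_v\Big),
\]
where the first sum is over the edges meeting $\Lambda$. Let $I_\rho(h)$ be the closed interval whose endpoints are the means of the central spin in a square of side $2\rho+1$, with minus and with plus boundary condition. The spontaneous magnetization \cite{yang,bgjs} is
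\[
m^*=\big(1-\sinh^{-4}(2K)\big)^{1/8}\quad\text{if }\sinh(2K)>1,\qquad m^*=0\quad\text{otherwise.}
\]
Finally, $\hat\pi$ denotes the zero-field Ising measure on the $N\times N$ torus.

\begin{proposition}[see {\cite[Chapters 3 and 10]{fv}}]\label{ising}\leavevmode
\begin{enumerate}
\item[(i)] (FKG) Increasing events are positively correlated, and mean spins increase with the boundary condition. With $h=0$ and plus boundary condition, every spin has mean at least $m^*$.
\item[(ii)] The intervals $I_\rho(h)$ decrease as $\rho$ grows. Their intersection is a single point if $h\neq0$, and is $[-m^*,m^*]$ if $h=0$.
\item[(iii)] (Gaussian domination \cite{fss}) For even $N$ and every real function $f$ on the torus,
\[
\E_{\hat\pi}\exp\Big(K\sum_{\{u,v\}}(x_u-x_v)(f_u-f_v)\Big)\le\exp\Big(\frac K2\sum_{\{u,v\}}(f_u-f_v)^2\Big),
\]
with both sums taken over edges.
\end{enumerate}
\end{proposition}

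We write $\|\cdot\|$ for total variation distance and $\KL$ for relative entropy.

\section{The model}

The agents behave as in \cite{istrate}. Let $V$ be the $N\times N$ torus with four-point neighborhoods, where $N\ge4$ is even, and put $n=N^2/2$. Each site holds a red ($+1$) or a blue ($-1$) agent. Let $\Omega$ be the set of colorings $x$ with a given mean $m=N^{-2}\sum_vx_v$, and let $H(x)$ be the number of red-blue edges. The minimizers of $H$ on $\Omega$ are called \emph{maximally segregated}.

Up to an additive constant, an agent's utility is $r>0$ times the difference between her numbers of like and unlike neighbors. When a pair $e\in V\times V$ is \emph{offered} a swap, it follows the log-linear rule with parameter $\beta$, applied to the sum of the two utilities. Let $x^e$ be the coloring after the swap, and $\Delta_e(x)=H(x^e)-H(x)$. The swap changes the sum of the utilities by $-2r\Delta_e(x)$. Hence it is \emph{accepted} with probability $p(\Delta_e(x))$, where
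\[
p(d)=\frac1{1+e^{2Kd}},\qquad K=r\beta .
\]
The \emph{answer} to an offer is $1$ if it is accepted and $0$ otherwise. Agents of the same color accept with probability $1/2$, so both answers are always possible. Note that $\Delta_e(x)$ lies in the nine-element set $\mathcal{D}=\{-8,-6,\dots,8\}$.

The transition kernel $P_e$ of one offer resamples the coloring within $\{x,x^e\}$ according to the Gibbs measure
\[
\pi=\hat\pi(\,\cdot\mid\Omega),\qquad \pi(x)\propto e^{-2KH(x)} .
\]

\begin{definition}{\bf [Contagion]}
A \emph{contagion} is an irreducible Markov kernel $D$ on $V\times V$ with $D(e,e)>0$ for all $e$. For $\alpha\in(0,1]$, it is \emph{$\alpha$-spontaneous} if $D=\alpha U+(1-\alpha)D'$, where $U$ picks a uniformly random pair and $D'$ is doubly stochastic.
\end{definition}

Contagions include all the schedulers of \cite{istrate}, where the support of $D$ is also required to be symmetric. The random scheduler is $1$-spontaneous.

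\begin{definition}{\bf [Brokers]}
Fix a rate $\delta\in[0,1)$ and an integer budget $B\ge1$. A Markov chain $(e_t)$ with kernel $D$ \emph{proposes} the pair $e_t$ in round $t$. Independently in each round, with probability $1-\delta$ the pair $e_t$ is offered a swap. With probability $\delta$ the round goes to a \emph{broker}, who instead makes at most $B$ offers of her choice, one after another.

A general broker may use private randomness and the whole history, including $e_t$ and all colors, but does not know the future. A \emph{blind} broker follows a fixed rule that uses only $e_t$, fresh private randomness, and the answers received earlier in the same round.
\end{definition}

Let $X_t$ be the coloring after round $t$. For a blind broker, $(X_t,e_t)$ is a Markov chain. The rounds without the broker already make it irreducible and aperiodic. We call the $X$-marginal of its stationary law the \emph{steady state}. A coloring is \emph{stochastically stable} if its steady-state probability stays bounded away from zero as $K\to\infty$.

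\begin{observation}\label{product}
Suppose that, for each proposed pair, a round preserves the law $\mu$ on $\Omega$. Then the product of $\mu$ with the stationary law of $D$ is stationary, so $\mu$ is the steady state. In particular, if $\delta=0$, or if a blind broker ignores the answers, then the steady state is $\pi$ (compare \cite[Theorem 9(i)]{imr}).
\end{observation}

\begin{definition}{\bf [Maps]}
A \emph{map} is a vector $z\in\{\pm1\}^V$ whose \emph{districts} $Z=\{v:z_v=1\}$ and $W=\{v:z_v=-1\}$ have $n$ sites each. The \emph{gap} of a coloring $x$ is
\[
q_z(x)=N^{-2}\sum_v z_vx_v,
\]
that is, the share of red agents in $Z$ minus their share in $W$.
\end{definition}

The length of the border between the districts is $H(z)$. We always have $H(z)\ge2N$. This is clear if no row, or no column, is constant. Otherwise all constant rows and columns have one sign. The sites of the other sign then meet $i$ rows and $j$ columns, none constant, with $ij\ge n$, and $H(z)\ge2(i+j)\ge2N$.

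\section{Main results and their interpretation}

Put $\theta(m)=\max(m^*-|m|,0)$.

\begin{theorem}\label{lower}
For all $K,\epsilon>0$ there is $c>0$ with the following property. Let $N$ be even, let $\delta\in(0,1)$, and let $z$ be a map with $H(z)\le c\,\delta N^2$. Then there is a blind broker with budget $46$, depending only on $K$ and $z$, such that for every contagion and every $m$ the steady state $\mu$ satisfies
\[
\mu\big(|q_z|\ge\theta(m)-\epsilon\big)\ge1-e^{-c\delta N^2}.
\]
\end{theorem}

\begin{theorem}\label{upper}
For all $K,\epsilon>0$, $\alpha\in(0,1]$ and $B\ge1$ there are $\delta_0>0$ and $N_0$ with the following property. Let $\delta\le\delta_0$ and let $N\ge N_0$ be even. For every $\alpha$-spontaneous contagion, every broker with budget $B$ (blind or not), every $m$, every map $z$ and every initial state,
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E|q_z(X_t)|\le\theta(m)+\epsilon .
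\]
\end{theorem}

Thus, for fixed $\alpha$ and $B\ge46$, letting first $N\to\infty$ and then $\delta\to0$, \textbf{the largest gap that a broker can sustain is $\theta(m)$, and seeing the colors does not increase it.}

For example, take $K=1$ and equal populations, so that $\theta(0)>0.999$. Let $z$ consist of alternating stripes of width $\ell$, so that $H(z)=N^2/\ell$. Theorem~\ref{lower} applies once $\ell\ge1/(c\delta)$, a bound independent of $N$. With overwhelming probability, a large city then agrees with $z$ or $-z$ on more than $99.9\%$ of its sites. For a map with border length $O(N)$, a rate $\delta=O(1/N)$ is enough.

The next proposition, which uses only routine arguments, puts this in context. Without the broker, a large city does not follow stripes of fixed width. With a blind broker, the zero-noise limit at fixed $N$ registers no change.

\begin{proposition}\label{baseline}\leavevmode
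\begin{enumerate}
\item[(a)] Let $|m|\le m^*-1/n$, and let $z$ consist of alternating vertical stripes of width $\ell$, where $2\ell$ divides $N$. For a constant $C'$ depending only on $K$, and all $\epsilon>0$,
\[
\pi(|q_z|\ge\epsilon)\le2\exp\big(C'N-K\epsilon^2N^2/(2\ell^2)\big).
\]
\item[(b)] Fix $N$, $m$, $B$, $\delta<1$ and an $\alpha$-spontaneous contagion. Under any blind broker, possibly depending on $K$, the stochastically stable colorings are exactly the maximally segregated ones.
\end{enumerate}
\end{proposition}

\subsection*{Proof of Theorem~\ref{lower}}

Our broker will cancel about half of the cross-district offers that she handles. She will be slightly less likely to cancel when the agent in $Z$ belongs to the current minority of $Z$. There are two obstacles. The answers depend on the neighborhoods as well as on the agents' own colors, and asking for answers disturbs the coloring. Lemma~\ref{test} removes the first obstacle, and Lemma~\ref{steady} the second.

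We may assume $\epsilon<1$. Since $2N\le H(z)\le cN^2$, by taking $c$ small we may also assume that
\begin{equation}\label{large}
N\ge14,\qquad n\ge12/\epsilon,\qquad H(z)\le N^2.
\end{equation}

Let $v,w_1,w_2,w_3$ be distinct sites of $Z$. There are $N^2-H(z)/2\ge98$ edges inside $Z$, and at most $80$ of them have an endpoint within distance one of these four sites. Choose one of the other edges, $\{a,b\}$, by a fixed rule. The \emph{test} of $(v,w_1,w_2,w_3)$ is the sequence of $45$ offers in which each of the pairs
\[
g_1=(v,a),\quad g_2=(w_2,b),\quad g_3=(a,w_1),\quad g_4=(b,w_3),\quad g_5=(a,w_1)
\]
is offered nine times in a row, in this order.

\begin{lemma}\label{test}
There is a function $\Psi:\{0,1\}^{45}\to\mathbb{R}$, depending only on $K$, such that the answers $\xi$ to a test started from any coloring $x$ satisfy
\[
\E_x\Psi(\xi)=\one[x_v\ne x_{w_1}]\;\one[x_{w_2}\ne x_{w_3}].
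\]
\end{lemma}

\begin{proof}
First consider nine offers to one pair $g$, starting from a coloring $y$, and put $\Delta=\Delta_g(y)$. Let $\kappa_j\in\{0,1\}$ be the parity of the number of acceptances among the first $j$ offers. Since $1-p(-\Delta)=p(\Delta)$, the $\kappa_j$ are independent, and each equals $1$ with probability $p(\Delta)$.

The nine numbers $p(d)$, $d\in\mathcal D$, are distinct and nonzero. By interpolation there are coefficients $c_{d,i}$ with $\sum_{i=1}^9c_{d,i}\,p(d')^i=\one[d=d']$ for all $d,d'\in\mathcal D$. Define the following function of the nine answers:
\[
\psi_d=\sum_{i=1}^9c_{d,i}\,\kappa_9\kappa_8\cdots\kappa_{10-i}.
\]
Then $\E\psi_d=\one[\Delta=d]$. Moreover, $\psi_d$ vanishes unless $\kappa_9=1$, in which case the final coloring is $y^g$.

Split the answers to the test into five blocks $\xi^1,\dots,\xi^5$, and set
\[
\Psi(\xi)=\sum_{d\in\mathcal D^5:\ d_3+d_5\ne0}\ \prod_{i=1}^5\psi_{d_i}(\xi^i).
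\]
Let $\Delta_1,\dots,\Delta_5$ be the increments of $H$ when the swaps $g_1,\dots,g_5$ are applied to $x$ once each, in order. Whenever the first $i-1$ factors of a product are nonzero, block $i$ starts from the coloring obtained by applying $g_1,\dots,g_{i-1}$. Conditioning on the blocks in turn therefore gives $\E_x\Psi=\one[\Delta_3+\Delta_5\ne0]$.

Now let $y$ be the result of applying $g_1$ and $g_2$ to $x$. At the sites $a,b,w_1,w_3$ it has the colors $x_v,x_{w_2},x_{w_1},x_{w_3}$. The pairs $g_3$ and $g_4$ are disjoint, so
\[
\Delta_3+\Delta_5=H(y^{g_3})-H(y)+H(y^{g_4})-H(y^{g_3g_4}).
\]
Write $H(y)=\frac12\sum_{\{u,u'\}}(1-y_uy_{u'})$. An edge contributes zero to the last display unless it joins a site of $g_3$ to a site of $g_4$. The only such edges are $\{a,b\}$ and possibly $\{w_1,w_3\}$. Each of them contributes $\frac12(x_v-x_{w_1})(x_{w_2}-x_{w_3})$, which proves the lemma.
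\end{proof}

Put $\eta=1/(2\max(1,\max|\Psi|))$. \textbf{The broker} acts as follows on a proposed pair $e$. If both endpoints are in the same district, she just makes the offer to $e$. Otherwise, let $v$ be the endpoint in $Z$.
\begin{enumerate}
\item She draws distinct $w_1,w_2,w_3$ uniformly from $Z\setminus\{v\}$.
\item She makes the $45$ offers of the test of $(v,w_1,w_2,w_3)$ \emph{in reverse order}, and receives answers $\xi_1,\dots,\xi_{45}$.
\item She makes the offer to $e$ with probability $\frac12+\eta\,\Psi(\xi_{45},\dots,\xi_1)$.
\end{enumerate}
This broker is blind and has budget $46$. Running the test backwards will give her information about the coloring at its end, which is the coloring on which $e$ acts.

For $0\le j\le n-1$ and $j'=n-1-j$, define
\[
t_j^-=\frac{2jj'(j-1)}{(n-1)(n-2)(n-3)},\qquad
t_j^+=\frac{2jj'(j'-1)}{(n-1)(n-2)(n-3)}.
\]
Suppose that $Z\setminus\{v\}$ holds $j$ red agents. Then $t_j^\pm$ is the probability, over step 1, that $x_v\ne x_{w_1}$ and $x_{w_2}\neq x_{w_3}$, when $x_v=\pm1$. Put
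\[
\omega_j^\pm=1-\frac\delta2+\delta\eta\,t_j^\pm\in[\tfrac12,1],\qquad
F(k)=\prod_{j=0}^{k-1}\frac{\omega_j^-}{\omega_j^+}.
\]

\begin{lemma}\label{steady}
Let $k(x)$ be the number of red agents in $Z$. For every contagion, the steady state is $\mu(x)\propto\pi(x)F(k(x))$.
\end{lemma}

\begin{proof}
By Observation~\ref{product}, it suffices to show that a round preserves this $\mu$ for each proposed pair $e$. Let $P_g^\xi(x,y)$ be the probability that an offer to $g$ at $x$ gives the answer $\xi$ and the coloring $y$. A swap inside a district does not change $k$. Hence, for such $g$ and both values of $\xi$,
\begin{equation}\label{balance}
\mu(x)P_g^\xi(x,y)=\mu(y)P_g^\xi(y,x).
\end{equation}
This settles the case where $e$ lies inside a district.

Now let $e$ join $v\in Z$ to a site of $W$, and start the round from $\mu$. Suppose that the round goes to the broker, and fix $w_1,w_2,w_3$. All offers of step 2 are inside $Z$, so the coloring $X'$ after that step has law $\mu$. Apply (\ref{balance}) to each of the $45$ offers. It shows that the probability of receiving $\xi_1,\dots,\xi_{45}$ and ending at $x$ equals $\mu(x)$ times the probability that the forward test, started at $x$, receives $\xi_{45},\dots,\xi_1$. By Lemma~\ref{test},
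\[
\E\big[\Psi(\xi_{45},\dots,\xi_1)\mid X'=x\big]=\one[x_v\ne x_{w_1}]\,\one[x_{w_2}\ne x_{w_3}].
\]

Average over $w_1,w_2,w_3$ and over whether the round goes to the broker. Just before the possible offer to $e$, the coloring has law $\mu$. Given that it equals $x$, the offer is made with probability
\[
\omega(x)=1-\delta+\delta\big(\tfrac12+\eta\,t_j^{\pm}\big)=\omega_j^{\pm},
\]
where the sign is that of $x_v$, and $j$ counts the red agents in $Z\setminus\{v\}$.

Swapping $e$ does not change $j$, and $F(j)\omega_j^-=F(j+1)\omega_j^+$. So $F(k(x))\omega(x)$ takes the same value at $x$ and $x^e$. It follows that $P_e$ preserves the measure $\mu\omega$. The law after the round is therefore $(\mu\omega)P_e+\mu(1-\omega)=\mu$.
\end{proof}

It remains to compare the reward $F$ with the cost of following the map. Write $S_Z(x)=\sum_{v\in Z}x_v=2k(x)-n$, and define $S_W$ likewise. Both are even, because $n$ is.

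\begin{lemma}\label{cost}
There is $C=C(K)$ such that, for every map $z$ and $0\le m\le m^*-1/n$,
\[
\hat\pi\big(x\in\Omega,\ S_Z(x)\ge m^*n-1\big)\ge e^{-CH(z)}.
\]
\end{lemma}

\begin{proof}
Cut the torus open into a square, and let $\pi^+$ be the zero-field Ising measure on it with plus boundary condition. This changes the number of disagreeing edges by at most $4N$, so $\hat\pi\ge e^{-16KN}\pi^+$.

Under $\pi^+$, each of $S_Z,S_W$ is at most $n$ and has mean at least $m^*n$. So each is at least $m^*n-1$ with probability at least $1/(n+1)$. By FKG, both are with probability at least $(n+1)^{-2}$.

Take a coloring $y$ in this last event, and put $s=\min(S_Z(y),S_W(y))$. Then $s\ge m^*n-1\ge mn\ge0$. Flip the spins of $Z$ one at a time, row by row. The sum $S_Z$ moves from $S_Z(y)$ to $-S_Z(y)$ in steps of $\pm2$, so we can stop when it equals $s$. In the same way, flip spins of $W$ until $S_W$ equals the even number $2mn-s\in[-s,s]$. The resulting coloring $x$ lies in $\Omega$ and has $S_Z(x)\ge m^*n-1$.

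An initial segment of the torus in row-by-row order has at most $2N+2$ boundary edges. So the flipped set has at most $H(z)+4N+4$ boundary edges, and this bounds $H(x)-H(y)$. Each $x$ arises from at most $(n+1)^2$ colorings $y$. The probability in the statement is thus at least
\[
(n+1)^{-4}\exp\big(-16KN-2K(H(z)+4N+4)\big).
\]
Since $H(z)\ge2N$, the lemma follows.
\end{proof}

We can now prove the theorem. Exchanging the two colors affects neither the broker nor $|q_z|$, so assume $m\ge0$. Assume also $m^*-m>\epsilon$, as otherwise there is nothing to prove.

View $F$ as a function of $s=2k-n$. Since $t_j^-=t_{j'}^+$, this function is even. For the step from $s=2j-n\ge0$ to $s+2$, we have $j-j'=s+1$ and
\begin{equation}\label{step}
\log\frac{\omega_j^-}{\omega_j^+}\ge\omega_j^--\omega_j^+\ge\delta\eta\,\frac{2jj'(s+1)}{n^3}\ge0 .
\end{equation}
So $F$ is nondecreasing in $|s|$.

Consider the even $s$ with $(m^*-2\epsilon/3)n\le s\le(m^*-\epsilon/3)n$. By (\ref{large}) there are at least $\epsilon n/12$ of them, and each satisfies
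\[
j\ge n/2,\qquad j'\ge\epsilon n/12,\qquad s\ge\epsilon n/3,\qquad s+2\le m^*n-1 .
\]
By (\ref{step}), each of these steps raises $\log F$ by at least $\delta\eta\epsilon^2/36$. Put $c_1=\eta\epsilon^3/864$. Then every value of $F$ on $\{s\ge m^*n-1\}$ is at least $e^{c_1\delta N^2}$ times every value on $\{|s|<(m^*-\epsilon)n\}$. Lemmas~\ref{steady} and~\ref{cost} give
\[
\mu\big(|S_Z|<(m^*-\epsilon)n\big)\le\frac{e^{-c_1\delta N^2}}{\pi(S_Z\ge m^*n-1)}\le e^{-c_1\delta N^2+CH(z)}\le e^{-c\delta N^2},
\]
provided $c\le c_1/(C+1)$. Finally, $q_z=S_Z/n-m$. So $|S_Z|\ge(m^*-\epsilon)n$ implies $|q_z|\ge m^*-m-\epsilon$. \qed

\subsection*{Proof of Theorem~\ref{upper}}

For a general broker there is no formula for the long-run law. We show first that a law which is nearly unchanged by a typical offer cannot have a large gap. We then show that the process stays close to such a law. For a law $\sigma$ on $\Omega$, put
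\[
\mathcal{E}(\sigma)=N^{-4}\sum_{e\in V\times V}\|\sigma-\sigma P_e\|.
\]

\begin{lemma}\label{local}
For all $K,\epsilon>0$ there are $\gamma>0$ and $N_1$ such that, for all even $N\ge N_1$, all $m$ and all maps $z$,
\[
\mathcal E(\sigma)\le\gamma\quad\Longrightarrow\quad\E_\sigma|q_z|\le\theta(m)+12\epsilon .
\]
\end{lemma}

\begin{proof}
Assume $\epsilon<1$, and put $h_1=4K+\operatorname{artanh}(1-\epsilon)$. By Proposition~\ref{ising}(ii), for each $h$ there is a $\rho$ such that
\begin{equation}\label{alt}
I_\rho(h)\text{ has length less than }\epsilon,\quad\text{or}\quad I_\rho(h)\subset(-m^*-\epsilon,m^*+\epsilon).
\end{equation}
This condition is open in $h$, and persists when $\rho$ grows. By compactness, one $\rho$ works for all $|h|\le h_1$.

Call a site of an $L\times L$ box \emph{deep} if the square of side $2\rho+1$ around it lies in the box. Choose $L$ so that all but a fraction $\epsilon$ of the sites are deep. In the Ising model on the box with field $h$ and any boundary condition, every deep spin has mean in $I_\rho(h)$. This follows by conditioning outside its square and using Proposition~\ref{ising}(i).

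Place $R$ such boxes on the torus. For a function $f$ on $V$, let $A(f)$ be the average of its $R$ box averages. Call the placement \emph{separated} if the boxes are pairwise disjoint and nonadjacent, and let $\Lambda$ be their union. We write $zx$ for the sitewise product.

\begin{claim}\label{canonical}
Let $R$ be large enough in terms of $K,L,\epsilon$. For a separated placement, condition $\pi$ on the colors outside $\Lambda$. This fixes $\bar m=A(x)$, and the conditional mean of $|A(zx)|$ is at most $\theta(\bar m)+|A(z)|+6\epsilon$.
\end{claim}

If $|\bar m|\ge1-\epsilon$, then $|A(zx)|\le|A(z)|+\epsilon$ holds pointwise. Otherwise, let $\nu$ be the Ising measure on $\Lambda$ with the given boundary colors, and with the field $h$ chosen so that $\E_\nu A(x)=\bar m$. Every mean spin lies between $\tanh(h-4K)$ and $\tanh(h+4K)$, so such an $h$ exists and $|h|\le h_1$. The law in the claim is $\nu$ conditioned on $A(x)=\bar m$.

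In the first case of (\ref{alt}), all deep spins have the same mean up to $\epsilon$. Hence $|\E_\nu A(zx)|\le|A(z)|+3\epsilon$. In the second case, we use $A(|z\pm1|)=1\pm A(z)$ to get
\[
|\E_\nu A(zx)|+|\bar m|=\max_\pm\big|\E_\nu A((z\pm1)x)\big|\le(m^*+\epsilon)(1+|A(z)|)+2\epsilon .
\]
In both cases,
\begin{equation}\label{mean}
|\E_\nu A(zx)|\le\theta(\bar m)+|A(z)|+4\epsilon .
\end{equation}

Under $\nu$ the boxes are independent. By Hoeffding's inequality, $A(zx)$ differs from its mean by more than $\epsilon$ with probability at most $2e^{-R\epsilon^2/2}$. By Chebyshev's inequality, with probability at least $3/4$ the sum of the spins is within $2L^2\sqrt R$ of its mean. Any such configuration can be given $A(x)=\bar m$ by at most $L^2\sqrt R$ flips. Each flip changes its probability by a factor of at most $e^{8K+2h_1}$. Counting preimages, we obtain
\[
\nu(A(x)=\bar m)\ge\tfrac34\big((RL^2+1)e^{8K+2h_1}\big)^{-L^2\sqrt R}=e^{-o(R)} .
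\]
So for large $R$ the conditional probability of a deviation above $\epsilon$ is at most $\epsilon$. Together with (\ref{mean}), this proves the claim.

Fix such an $R\ge\max(2,\epsilon^{-2})$. For a separated placement, let $P_\Lambda$ resample the colors in $\Lambda$ from $\pi$, given the colors outside. Let $Q$ be the average of $P_e$ over the pairs $e$ with endpoints in two different boxes. These swaps generate all permutations of $\Lambda$. So, once the outside colors are fixed, $Q$ is irreducible and aperiodic, with the conditional law of $\pi$ as its stationary law.

Only finitely many matrices arise in this way, whatever $N$ is: they are determined by the boundary colors of the boxes and the number of red agents in $\Lambda$. Hence there is $J=J(K,L,R,\epsilon)\ge1$ with $\|Q^J(x,\cdot)-P_\Lambda(x,\cdot)\|\le\epsilon$ for all $x$. Consequently
\[
\|\sigma-\sigma P_\Lambda\|\le J\|\sigma-\sigma Q\|+\epsilon ,
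\]
and Claim~\ref{canonical} gives
\begin{equation}\label{placed}
\E_\sigma|A(zx)|\le\E_\sigma\theta(A(x))+|A(z)|+7\epsilon+J\|\sigma-\sigma Q\|.
\end{equation}

Now place the boxes independently and uniformly at random. We use three facts.
\begin{itemize}
\item For large $N$, the placement is separated with probability at least $1-\epsilon$.
\item For fixed $f$ with $|f|\le1$, the expected distance from $A(f)$ to the mean of $f$ over $V$ is at most $R^{-1/2}\le\epsilon$. We apply this to $zx$, $x$ and $z$, noting that $\theta$ is $1$-Lipschitz.
\item Uniform sites from two different random boxes form a uniform element of $V\times V$. So the expectation of $\|\sigma-\sigma Q\|$, restricted to separated placements, is at most $\mathcal E(\sigma)$.
\end{itemize}
Averaging (\ref{placed}) now yields $\E_\sigma|q_z|\le\theta(m)+11\epsilon+J\mathcal E(\sigma)$. Take $\gamma=\epsilon/J$.
\end{proof}

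We prove the theorem with $14\epsilon$ in place of $\epsilon$. Generate the proposals by using $U$ with probability $\alpha$ and $D'$ otherwise. Each use of $U$ starts a new \emph{episode}. The rounds before the first episode do not affect time averages. The proposal sequences of the episodes are independent and identically distributed. The length $G$ of an episode satisfies $\E G=1/\alpha$ and $\E G^2\le2/\alpha^2$. Given $G$, each pair of the episode is uniformly distributed, because $D'$ is doubly stochastic.

Take $\gamma$ from Lemma~\ref{local}, and an integer $\tau\ge(4K+1)/(2\gamma^2)$. Consider any $\tau N^2$ consecutive episodes, and condition on the history before them. Let $Y_0,Y_1,\dots$ be the colorings at the starts of these episodes. Let $Y'_0=Y_0,Y'_1,\dots$ be the corresponding colorings in a second process, which has the same proposals but no broker.

\medskip\noindent\emph{The process without the broker.} Let $\sigma_i$ be the law of $Y_i'$. Since $P_e$ is a conditional resampling from $\pi$, the chain rule gives
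\[
\KL(\sigma\,|\,\pi)=\KL(\sigma\,|\,\sigma P_e)+\KL(\sigma P_e\,|\,\pi).
\]
An episode applies $P_e$ for a uniform $e$, followed by further kernels that preserve $\pi$ and so cannot increase relative entropy. By convexity and Pinsker's inequality,
\[
\KL(\sigma_{i+1}\,|\,\pi)\le\KL(\sigma_i\,|\,\pi)-2\mathcal E(\sigma_i)^2 .
\]
Also $\KL(\sigma_0\,|\,\pi)\le\log(1/\min\pi)\le(4K+1)N^2$. So the average of $\mathcal E(\sigma_i)$ over $0\le i<\tau N^2$ is at most $\gamma$. As $\mathcal E$ is convex, Lemma~\ref{local} applies to the average of the laws $\sigma_i$. The average of $\E|q_z(Y_i')|$ is therefore at most $\theta(m)+12\epsilon$.

\medskip\noindent\emph{The coupling.} In each round that does not go to the broker, decide the offer in both processes with one common uniform random variable. Let $d_i$ be the number of sites where $Y_i$ and $Y_i'$ differ. The set of these sites can change during an episode only if some round goes to the broker, or some proposed pair has an endpoint within distance one of the set. Given $G$ and the past, this has probability at most $G(\delta+10d_i/N^2)$. The set grows by at most $2(B+1)G$ sites in any episode. With $C_1=4(B+1)/\alpha^2$, we get
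\[
\E d_{i+1}\le\E d_i+C_1\big(\delta+10\,\E d_i/N^2\big).
\]
Since $d_0=0$, it follows that $\E d_i\le\delta N^2e^{10C_1\tau}$ for $i\le\tau N^2$.

We have $|q_z(Y_i)-q_z(Y_i')|\le2d_i/N^2$. Choose $\delta_0$ with $2\delta_0e^{10C_1\tau}\le\epsilon$. Then the average of $\E|q_z(Y_i)|$ over any $\tau N^2$ consecutive episodes is at most $\theta(m)+13\epsilon$.

\medskip\noindent\emph{From episodes to rounds.} One offer changes $q_z$ by at most $4/N^2$. So an episode of length $G$ that starts at $Y$ contributes at most $G|q_z(Y)|+4BG^2/N^2$ to $\sum_t|q_z(X_t)|$, and $G$ is independent of $Y$. The total length of the first $\lceil\alpha T\rceil$ episodes has expected distance $o(T)$ from $T$. Hence the limit superior in the theorem is at most
\[
\theta(m)+13\epsilon+\frac{8B}{\alpha N^2},
\]
which is at most $\theta(m)+14\epsilon$ for large $N$. \qed

\subsection*{Proof of Proposition~\ref{baseline}}

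(a) Let $z_i$ be the value of $z$ on column $i$. Choose a periodic sequence $(a_i)$ of mean zero with $a_{i-1}-a_i=z_i$. Then $|a_i|\le\ell$. Let $f$ depend only on the column, with $f_{i+1}-f_i=a_i$. Summation by parts gives
\[
\sum_{\{u,v\}}(x_u-x_v)(f_u-f_v)=N^2q_z(x).
\]
Apply Proposition~\ref{ising}(iii) to $\pm\epsilon f/\ell^2$. By Markov's inequality, $\hat\pi(|q_z|\ge\epsilon)\le2\exp(-K\epsilon^2N^2/(2\ell^2))$. On the other hand, Lemma~\ref{cost} for a map with two bands, together with color symmetry, gives $\hat\pi(\Omega)\ge e^{-2CN}$. Dividing proves (a).

(b) Put $\lambda=e^{-2K}$, so that $\frac12\lambda^{\max(d,0)}\le p(d)\le\lambda^{\max(d,0)}$. Write the steady state as $\mu(x)=\varphi(x)\lambda^{H(x)}$. For a nonempty proper subset $S\subset\Omega$, let $\Gamma$ be the minimum of $\max(H(x),H(x^e))$ over all swaps with $x\in S$ and $x^e\notin S$. The constants below do not depend on $K$.

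Whatever the past, a given pair is proposed and offered without the broker with probability at least $(1-\delta)\alpha N^{-4}$. So the stationary flow out of $S$ is at least $c_2\lambda^\Gamma\min_S\varphi$, with $c_2>0$.

A round leading from $y\notin S$ into $S$ must visit a coloring with $H\ge\Gamma$. Each sequence of offers and answers that does so has probability at most $\lambda^{\Gamma-H(y)}$, and the number of such sequences is bounded. So the flow into $S$ is at most $C_2\lambda^\Gamma\max_{\Omega\setminus S}\varphi$.

The two flows are equal. Sort the colorings by decreasing $\varphi$, and let $S$ run through the initial segments. We find that consecutive values of $\varphi$ have ratio at most $C_2/c_2$. Hence $\mu/\pi$ is bounded above and below by positive constants, uniformly in $K$. As $K\to\infty$, the measure $\pi$ tends to the uniform law on the maximally segregated colorings, and (b) follows. \qed

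\section{Outlook and Further Work}

The robustness of Schelling's model to scheduling depends on the order of limits. For a spontaneous contagion, if the noise vanishes in a fixed city, no blind broker changes the stable states. If the city grows at fixed noise with $|m|<m^*$, an arbitrarily rare blind broker opens a gap along any sufficiently coarse map.

Several questions remain. Our broker is designed to be exactly solvable, and we have made no attempt to obtain realistic constants. Could a scheduler that does not know $K$, and remembers only the last pair and its answer, achieve the same gap? Theorem~\ref{lower} concerns the steady state, and we have not bounded the time needed to approach it. Finally, we do not know whether Theorem~\ref{upper} extends to purely local contagions, which have no spontaneous activation.

\end{document}
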